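# Slowly Driven Monte Carlo Decoding Follows Isolated Replica Symmetric Branches of a Hybrid Watermarking Model up to Their Stability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uezu, Hayashi, and Kawamura found numerically that Markov chain Monte Carlo (MCMC) decoding of a blind watermark agrees with the replica symmetric (RS) solution where that solution is de Almeida–Thouless (AT) stable. We prove a corrected form of this statement for heat-bath dynamics, with the system size sent to infinity before the number of sweeps. To each RS solution we attach an explicit scalar function $\Psi$, whose slope at its right endpoint is the AT parameter. The chain starts either from the true signal at matched parameters or from a uniform configuration at zero coupling. Its parameters then move at a small, size-independent speed along an isolated RS branch. If $\Psi$ lies above the diagonal and the AT condition is strict along the branch, the time-averaged spins have exactly the RS distribution, however large the mismatch. If $\Psi$ meets the diagonal before its endpoint, as it does beyond the AT line, no schedule produces that distribution. An example with noise mismatch shows that AT stability alone is insufficient. The positive result follows from the second law of thermodynamics applied to a family of cyclic schedules.

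## 1. INTRODUCTION

Replica calculations for inference problems are commonly tested against MCMC simulations, although the two describe different objects. A saddle point refers to equilibrium or to a metastable state. A simulation runs a local dynamics for a limited number of sweeps. Even a proof of the RS free energy, such as that for Bayes-optimal generalized linear models [1], does not determine what the simulation will measure.

Kawamura et al. [2] combined Tanaka's analysis of multiuser detection [3] with image restoration, and simulated the resulting watermark decoder from the true message and image. Uezu, Hayashi, and Kawamura [4] computed the AT condition [5] for this model. Their simulations agree with the RS solution for moderate mismatch of the image prior and deviate near the AT-unstable region. The question behind their work is which RS solutions the sampler actually reproduces.

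Physics suggests an answer. The AT condition is also an instability of the dynamics [6, 7], and a discontinuous dynamical transition can occur while it still holds [8]. A slowly driven system should follow one state until that state loses stability [9, 10].

Rigorous results cover other parts of the problem. Finite-time mean-field equations are known for sequential spin updates [11]. Langevin dynamics in linear regression converges to an RS fixed point under a relaxation hypothesis, which follows from a log-Sobolev inequality [12]. Glauber mixing is known for the Sherrington–Kirkpatrick (SK) model at high temperature [13], and for related models at high overlap or sufficiently strong signal [14, 15]. These mixing theorems give finer convergence than ours. To our knowledge, none follows a mismatched or metastable branch to its stability limit.

We prove three results, all with the thermodynamic limit taken first.

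1. Slowly driven MCMC follows every isolated, dynamically stable RS branch that issues from one of two standard starting points (Theorem 1).
2. From these starts, no schedule reproduces a dynamically unstable RS solution (Theorem 2). Such solutions include all those that strictly violate the AT condition, and some that satisfy it (Corollary 4).
3. At matched parameters, MCMC started from the truth reproduces the matched RS solution of largest overlap, with no stability assumption (Theorem 3).

Several tools come from earlier work. Small entropy production as a substitute for mixing is the local stationarity of Ref. [16]. We run message passing [17] from the current configuration; as we recall, a recursion of this kind is also used in Ref. [13]. Our comparison of correlated runs is inspired by Huang and Sellke [18]. Such tools constrain the states in which the dynamics can settle. The main additional step, in Sect. 6.2, shows that the dynamics never leaves a prescribed branch.

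Sections 2 and 3 define the model and its RS solution. Section 4 gives the stability condition and the theorems. Section 5 describes states of small entropy production, and Sect. 6 deduces the theorems. The supporting proofs are in the Appendices.

## 2. FORMULATION

Let $K/N\to\beta\in(0,\infty)$, and fix $\sigma_0>0$ and $\alpha_0>1$. The received image is
$$y=As+f+n .$$
The $N\times K$ matrix $A$ has independent uniform entries $\pm K^{-1/2}$. The message $s$ is uniform on $\{\pm1\}^K$, and $n\sim\mathcal N(0,\sigma_0^2I)$. The host $f\in\{\pm1\}^N$ has law proportional to $\exp[\frac{\alpha_0}{2N}(\sum_\mu f_\mu)^2]$. These four objects are independent.

Using the global sign symmetry, we condition on $\sum_\mu y_\mu>0$. The mean of $f$ then tends to the positive root of $r_0=\tanh\alpha_0r_0$. We also condition on $\|A\|\le C$, on $|y|^2\le CN$, and on the event of Lemma B below, all of which have probability tending to one. We write $\mathbb E$ for the resulting expectation. The constant $C$ never depends on $N$.

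The decoder has parameters $\vartheta=(\alpha,\tau)\in[0,\infty)^2$, where $\tau=\sigma^{-2}$ is the assumed inverse noise variance. Its posterior on $z=(x,g)\in\{\pm1\}^{K+N}$ is
$$\pi_\vartheta(z)=\frac{e^{N\vartheta\cdot e(z)}}{Z_\vartheta},\qquad e(z)=\Big(\frac12\Big(\frac1N\sum_\mu g_\mu\Big)^2,\ -\frac{|y-Ax-g|^2}{2N}\Big).$$

Let $z^{(i)}$ be $z$ with spin $i$ flipped. Put $\partial_iF=\frac12(F|_{z_i=1}-F|_{z_i=-1})$ and $H_i=\partial_i(N\vartheta\cdot e)$. Heat-bath dynamics flips spin $i$ at rate $c_i=\frac12(1-z_i\tanh H_i)$. Its generator is
$$LF=\sum_i(\tanh H_i-z_i)\,\partial_iF ,$$
and one unit of time is one sweep.

A *schedule* is a Lipschitz, eventually constant function $\vartheta(t)$ that does not depend on $N$. We consider two starts:

- **(T)** $z(0)=(s,f)$.
- **(U)** $z(0)$ is uniform and independent of everything else.

The decoder outputs the signs of the time average
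$$\bar z_{t,T}=(\bar x,\bar g)=\frac1T\int_t^{t+T}z(t')\,dt' .$$
By Lemma 5 below, the empirical laws of $s_k\bar x_k$ and of $(f_\mu,\bar g_\mu)$ converge in probability to a deterministic pair $\mathcal L_{t,T}$. A *limit state* is a weak limit
$$\lim_{k\to\infty}\lim_{j\to\infty}\mathcal L_{t_j,T_k},\qquad t_j\to\infty,\quad T_k\to\infty .$$
Limit states exist by compactness.

## 3. RS SOLUTION

Throughout, $\zeta$ is an independent standard Gaussian variable. Put
$$\kappa_v^2=\frac{\tau}{1+\tau v},\qquad U_v(\omega)=-\kappa_v^2\big[\omega+\tanh(\alpha r-\kappa_v^2\omega)\big].$$
Given $p=(m,q,r)$ with $m^2\le q\le1$, let $V=1-q$, and let $f=\pm1$ have mean $r_0$. Define
$$\omega=-f+\sqrt{\sigma_0^2+1-2m+q}\;\zeta,\qquad \Xi=\alpha r-\kappa_V^2\omega,$$
$$\widehat m=-\beta^{-1}\mathrm E\,U_V'(\omega),\qquad \widehat q=\beta^{-1}\mathrm E\,U_V(\omega)^2,\qquad h=\widehat m+\sqrt{\widehat q}\,\zeta .$$
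We call $p$ an *RS solution* if
$$m=\mathrm E\tanh h,\qquad q=\mathrm E\tanh^2h,\qquad r=\mathrm E\tanh\Xi .\tag{1}$$
Gaussian integration by parts turns these into the saddle-point equations of Ref. [4].

Let $\mathcal L_p$ be the pair of laws of $\tanh h$ and $(f,\tanh\Xi)$. For $\tau>0$, neither $h$ nor $\Xi$ has an atom. A limit state equal to $\mathcal L_p$ then gives the RS bit error rates
$$\mathrm{BER}_m=\mathrm P(h<0),\qquad \mathrm{BER}_R=\mathrm P(f\Xi<0).\tag{2}$$

We also need the scalar Gaussian channel. For a real random variable $H$, let $\chi=\pm1$ have conditional mean $\tanh H$, and set
$$H_d=H+d\chi+\sqrt d\,\zeta,\qquad M_H(d)=\mathrm E\operatorname{sech}^2H_d .$$
The law of $H_d$ is that of the diffusion with drift $\tanh$ and unit noise at time $d$. Itô's formula gives
$$M_H'(d)=-\mathrm E\operatorname{sech}^4H_d,\qquad |M_H''|\le C,\qquad M_H(d)\le \mathrm E\operatorname{sech}H_d\le e^{-d/2}.\tag{3}$$

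At the matched point $\vartheta_0=(\alpha_0,\sigma_0^{-2})$, let $V_+$ be the smallest fixed point of
$$\Phi(v)=M_0\big(\beta^{-1}[\kappa_v^2-\kappa_v^4M_{\alpha_0r_0}(\kappa_v^2)]\big).$$
This map is increasing, by the computation in Eq. (5) below. The point $p_+=(1-V_+,1-V_+,r_0)$ has the largest overlap among the RS solutions with $m=q$ and $r=r_0$.

## 4. DYNAMICAL STABILITY

### 4.1 The stability condition

For any real random variables $h$ and $\Xi$, put $V=\mathrm E\operatorname{sech}^2h$. For $0\le v\le V$, define
$$b(v)=\beta^{-1}\big[\kappa_v^4M_\Xi(\kappa_v^2-\kappa_V^2)-\kappa_v^2\big],\qquad \Psi(v)=M_h\big(b(V)-b(v)\big).\tag{4}$$
Equation (3) gives
$$b'(v)=\beta^{-1}\kappa_v^4\,\mathrm E\big(1-\kappa_v^2\operatorname{sech}^2\Xi_{\kappa_v^2-\kappa_V^2}\big)^2,\qquad \Psi'(v)=b'(v)\,\mathrm E\operatorname{sech}^4h_{b(V)-b(v)} .\tag{5}$$
Thus $\Psi$ is nondecreasing and $\Psi(V)=V$. Also $|\Psi''|\le C$ for bounded $\tau$, uniformly in the laws of $h$ and $\Xi$.

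For an RS solution we write $\Psi_p$ and $\Lambda_p=\Psi_p'(V)$. In the notation of Ref. [4],
$$\Lambda_p=\beta^{-1}\big(\kappa^4-2(1-Q)\kappa^6+(1-2Q+\overline R)\kappa^8\big)(1-2q+\overline r).$$
The AT line found there is therefore $\Lambda_p=1$.

**Definition.** An RS solution is *dynamically stable* if $\Lambda_p<1$ and
$$\Psi_p(v)>v\quad\text{for all }0\le v<V.\tag{6}$$
It is *dynamically unstable* if (6) fails.

If $\Lambda_p>1$, then (6) fails near $V$. The two classes therefore omit only solutions on the AT line. In physical terms, (6) excludes a discontinuous dynamical transition [8] inside the state. Its SK analogue follows from the AT condition [19].

### 4.2 Main results

A *branch* is a Lipschitz path $\Theta:[0,1]\to[0,\infty)^2$ together with a continuous family of RS solutions $p(\gamma)$ at $\Theta(\gamma)$. It is *isolated* if there is $\eta>0$ such that, for every $\gamma$, no other RS solution at $\Theta(\gamma)$ lies within $\eta$ of $p(\gamma)$. This holds whenever the $3\times3$ Jacobian of Eq. (1) is nonsingular along the branch.

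**Theorem 1.** *Let $(\Theta,p)$ be an isolated branch of dynamically stable RS solutions. Assume either start (T), $\Theta(0)=\vartheta_0$, and $p(0)=p_+$, or start (U), $\Theta(0)=(0,0)$, and $p(0)=(0,0,0)$. There is $\delta>0$ with the following property.*

*Let $\gamma(t)\in[0,1]$ be nondecreasing and $\delta$-Lipschitz, with $\gamma(0)\le\delta$ and $\gamma(t)=\gamma_1$ for large $t$. Then every limit state of the schedule $\Theta(\gamma(t))$ equals $\mathcal L_{p(\gamma_1)}$. If the final $\tau$ is positive, the limiting bit error rates are given by Eq. (2).*

The speed does not tend to zero with $N$ or with the desired accuracy. The branch need not be the equilibrium one. Constant schedules with $\gamma_1\le\delta$ are included.

**Theorem 2.** *Take either start and any schedule with final value $\vartheta$. If $p$ is a dynamically unstable RS solution at $\vartheta$, in particular if $\Lambda_p>1$, then $\mathcal L_p$ is not a limit state.*

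**Theorem 3.** *With start (T) and the constant schedule $\vartheta_0$, the only limit state is $\mathcal L_{p_+}$.*

**Corollary 4.** *Let $\beta$ be sufficiently large, depending on $\sigma_0$. Take $\alpha=0$ and start (U). There is an isolated RS branch $p(\tau)$, $\tau\ge0$, with $\Lambda_{p(\tau)}\le4/\beta<1$, and a threshold $0<\tau_d<\infty$ with the following properties. Sufficiently slow annealing from $0$ to any $\tau<\tau_d$ reproduces $\mathcal L_{p(\tau)}$. No schedule ending at $(0,\tau)$ reproduces it when $\tau=\tau_d$ or when $\tau$ is sufficiently large.*

## 5. RELAXED STATES

### 5.1 Finite times and entropy production

A *program* is a finite computation on vectors in $\mathbb R^K$ and $\mathbb R^N$. It may multiply by $A$ or $A^\top$, replace all coordinates of a vector by their mean, or apply a coordinatewise map whose derivatives of every positive order are bounded.

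A *statistic* is $K^{-1}G\cdot G'$ for two program vectors. We denote its limit by $\langle G,G'\rangle$ and put $\|G\|^2=\langle G,G\rangle$. The symbol $\mathrm E$ also denotes expectation under a limiting empirical law.

**Lemma 5.** *Fix a start and a schedule. Every statistic of $s,f,n,z(t_1),\dots,z(t_k)$ converges in probability to a constant. This constant is continuous in the times and, under locally uniform convergence, in the schedule. Any finite list of these constants can be approximated by replacing the $z(t_i)$ with outputs of a program whose inputs are $s,f,n$ and independent Gaussian vectors.*

The proof is in Appendix A. Riemann sums extend the lemma to time averages.

Let $\nu_t$ be the law of $z(t)$ given $(A,y)$ only. With this choice, both starts are exact equilibria. Indeed, $\nu_0=\pi_{\vartheta_0}$ for (T) by Bayes' rule, and $\nu_0=\pi_{(0,0)}$ for (U).

Put $a_i(z)=\nu_t(z)c_i(z)$, and define the entropy production by
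$$\mathcal I_N(t)=\frac1{2N}\mathbb E\sum_{z,i}\big(a_i(z)-a_i(z^{(i)})\big)\ln\frac{a_i(z)}{a_i(z^{(i)})},\qquad \mathcal D(t)=\liminf_{N\to\infty}\int_t^{t+1}\mathcal I_N .$$
Detailed balance gives
$$\frac{d}{dt}\,\frac{\mathbb E\big[\mathrm{KL}(\nu_t|\pi_{\vartheta(t)})-\ln Z_{\vartheta(t)}\big]}{N}=-\mathcal I_N(t)-\dot\vartheta(t)\cdot\mathbb E\,e(z(t)).\tag{7}$$
Since $e$ is bounded, $\int_0^\infty\mathcal I_N$ is bounded uniformly in $N$ for each schedule.

### 5.2 Descent from a configuration

To locate the state that contains $z(t)=(x,g)$, we apply the following recursion, which we call the *descent*. Use the parameters $\vartheta(t)$ and $r=\mathrm Eg$. Start from
$$x^0=x,\quad g^0=g,\quad \omega^0=Ax-y,\quad u^0=-\tau(\omega^0+g),\quad V_0=0,\quad b_0=-\tau/\beta .$$
For $l\ge1$, set
$$\begin{aligned}
h^l&=A^\top u^{l-1}-b_{l-1}x^{l-1},& x^l&=\tanh h^l,& V_l&=\mathrm E\operatorname{sech}^2h^l,\\
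\omega^l&=Ax^l-y-V_lu^{l-1},& u^l&=U_{V_l}(\omega^l),& b_l&=\beta^{-1}\mathrm E\,U'_{V_l}(\omega^l).
\end{aligned}\tag{8}$$
Also put $\Xi^l=\alpha r-\kappa_{V_l}^2\omega^l$, $g^l=\tanh\Xi^l$, $z^l=(x^l,g^l)$, and
$$\Lambda_l=\beta^{-1}\mathrm E\,U'_{V_l}(\omega^l)^2\;\mathrm E\operatorname{sech}^4h^{l+1}.$$
Up to a vanishing error, $h^1$ is the heat-bath field of the message spins.

Consider uniformly bounded and uniformly Lipschitz schedules $\vartheta_j$, and times $t_j$ with $\mathcal D_j(t_j)\to0$. Along a subsequence, the parameters $\vartheta_j(t_j)$ converge. So do the coefficients, inner products, and joint laws of the descent vectors together with $s$ and $f$. We call such a limit a *relaxed state*.

**Proposition 6.** *In a relaxed state, each of the sequences $x^l$, $g^l$, and $u^l$ has increments orthogonal to all its later terms, and*
$$\|x^{l-1}-x^l\|^2=V_l-V_{l-1},\qquad \|u^{l-1}-u^l\|^2=b_l-b_{l-1}.\tag{9}$$
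*The variables $h^l$ and $\Xi^l$ have $L^2$ limits $h$ and $\Xi$, and $r=\mathrm E\tanh\Xi$. The function $\Psi$ of this pair satisfies*
$$V_1\le\Psi(0),\qquad V_{l+1}=\Psi(V_l),\qquad \Lambda_l=\Psi'(V_l)\quad(l\ge1),\qquad V_l\uparrow V .\tag{10}$$
*Consequently, $\Psi(v)>v$ on $[0,V)$.*

**Proposition 7.** *Suppose that a relaxed state has $\Psi'(V)<1$. Then $p=(\lim_l\langle s,x^l\rangle,\,1-V,\,r)$ is an RS solution, and the laws of $sx^l$ and $(f,g^l)$ tend to $\mathcal L_p$. In this state, $e(z)$ equals a fixed continuous function of $(\vartheta,p)$.*

**Proposition 8.** *Fix a start and a schedule, and let $t_j\to\infty$. A subsequence defines a relaxed state, and along it*
$$\lim_{l\to\infty}\limsup_{T\to\infty}\limsup_{j\to\infty}\|\bar z_{t_j,T}-z^l(t_j)\|=0 .$$
*If the schedule is constant and $\mathcal I_N\equiv0$, then also $\lim_l\limsup_T\sup_t\|\bar z_{t,T}-z^l(0)\|=0$.*

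These are proved in Appendices C, D, and E.

## 6. PROOFS OF THE MAIN RESULTS

### 6.1 Matched parameters: Theorem 3

Here $\mathcal I_N\equiv0$. By Proposition 8, it suffices to compute the descent from $(s,f)$.

We have $u^0=\tau n$. The state evolution recalled in Appendix A shows inductively that
$$sh^{l+1}\sim\mathcal N(-b_l,\|u^l\|^2),\qquad \omega^l=-f-n+\|x^l-s\|\,\zeta .$$
Since $\|u^0\|^2=-b_0$, the variable $sh^1$ has equal mean and variance.

Whenever $sh^l$ has this property, $\|x^l-s\|^2=V_l$. Then $U_{V_l}$ is the logarithmic derivative of the density of $\omega^l$. Hence $\|u^l\|^2=-b_l$, and $sh^{l+1}$ has the same property.

It follows that $V_1\le\Phi(0)$ and $V_{l+1}=\Phi(V_l)$ for $l\ge1$. The nondecreasing sequence $V_l$ stays below $V_+$ and converges to a fixed point. Its limit is therefore $V_+$, and the limiting laws are $\mathcal L_{p_+}$. ∎

### 6.2 Stable branches: Theorem 1

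**Step 1: a gap around the branch.** Write $p(\gamma)=(m_\gamma,q_\gamma,r_\gamma)$. For a descent at parameters $\Theta(\gamma)$ and an integer $\ell$, define
$$\rho=|\langle s,x^\ell\rangle-m_\gamma|+|1-V_\ell-q_\gamma|+|r-r_\gamma|+|\Lambda_\ell-\Lambda_{p(\gamma)}|+|V_{\ell+1}-V_\ell| .$$
We claim that $\rho_0>0$ and $\ell$ can be chosen so that, for all $\gamma$,
$$\text{a relaxed state with }\rho\le\rho_0\text{ has limiting laws }\mathcal L_{p(\gamma)}\text{ and satisfies }\rho\le\rho_0/2 .\tag{11}$$

Let $3c=\min_\gamma(1-\Lambda_{p(\gamma)})$, and take $\rho_0\le c$. By Eq. (10), a relaxed state with $\rho\le\rho_0$ has
$$\Psi'(V_\ell)\le1-2c,\qquad \Psi(V_\ell)-V_\ell\le\rho_0 .$$
For $V_\ell\le v\le\min(V,V_\ell+c/C)$, the bound on $\Psi''$ gives
$$\Psi'(v)\le1-c,\qquad 0\le\Psi(v)-v\le\rho_0-c(v-V_\ell).$$
If $\rho_0<c^2/C$, this forces $V-V_\ell\le\rho_0/c$ and $\Psi'(V)\le1-c$.

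Proposition 7 now produces an RS solution. By Eq. (9), it lies within $C\sqrt{\rho_0}$ of $p(\gamma)$. Isolation makes it equal to $p(\gamma)$ when $\rho_0$ is small. This choice of $\rho_0$ does not depend on $\ell$.

In any relaxed state with laws $\mathcal L_{p(\gamma)}$, the number $V_\ell$ is at least the $(\ell-1)$-fold iterate of $\Psi_{p(\gamma)}$ at $0$. By (6), these iterates increase to $1-q_\gamma$. Dini's theorem makes the convergence uniform in $\gamma$. Since $\rho\le C\sqrt{V-V_\ell}$ in such a state, a large $\ell$ gives $\rho\le\rho_0/2$. This proves (11).

**Step 2: deviations produce entropy.** Let $e^*(\gamma)$ be the value of $e$ given by Proposition 7. Let $e(t)$ be the limit of $e(z(t))$.

There are $c_0>0$ and, for each $\varepsilon>0$, a constant $c(\varepsilon)>0$ with the following property. For every schedule $\Theta(\gamma(t))$ with $|\dot\gamma|\le1$, monotone or not, and for every $t$,
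$$\rho(t)=\rho_0\ \Longrightarrow\ \mathcal D(t)\ge c_0,\tag{12}$$
$$\rho(t)\le\rho_0,\quad |e(t)-e^*(\gamma(t))|\ge\varepsilon\ \Longrightarrow\ \mathcal D(t)\ge c(\varepsilon).\tag{13}$$
Indeed, a sequence of counterexamples with $\mathcal D\to0$ would define a relaxed state contradicting Step 1.

**Step 3: the second law on a cycle.** Take $\gamma(t)$ as in the theorem and a turning time $S\ge0$. Define
$$\gamma^S(t)=\begin{cases}\gamma(t),&t\le S,\\ \gamma(2S-t),&S\le t\le2S,\\ \gamma(0),&t\ge2S.\end{cases}$$
Run the schedule $\vartheta=\Theta\circ\gamma^S$. Put
$$\mathcal R(S)=\max_{t\le2S}\rho(t),\qquad \Sigma=\liminf_{N\to\infty}\int_0^\infty\mathcal I_N .$$

Since $\nu_0=\pi_{\Theta(0)}$, the initial relative entropy is at most $C\delta N$. The final relative entropy is nonnegative, and $Z_\vartheta$ returns to its initial value. Moreover, $\int\dot\vartheta\cdot e^*(\gamma^S)\,dt=0$, because the path is retraced. Equation (7) therefore gives
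$$\Sigma\le C\delta-\int_0^{2S}\dot\vartheta(t)\cdot\big[e(t)-e^*(\gamma^S(t))\big]dt .\tag{14}$$
The total variation of $\gamma^S$ is at most $2$. Thus $\Sigma\le C$, and Fatou's lemma gives $\int_0^\infty\mathcal D\le C$.

Suppose that $\mathcal R(S)=\rho_0$. By (13), the bracket in (14) exceeds $\varepsilon$ in norm only on a set of times of measure at most $C/c(\varepsilon)$. Since $|\dot\vartheta|\le C\delta$,
$$\Sigma\le C\delta+C\varepsilon+\frac{C\delta}{c(\varepsilon)} .$$
Choose $\varepsilon$, and then $\delta$, so that the right side is less than $c_0$. These choices depend neither on $S$ nor on the schedule. But $\rho(t)=\rho_0$ at some time, so (12) gives $\Sigma\ge\mathcal D(t)\ge c_0$. This contradiction shows that $\mathcal R(S)\ne\rho_0$ for every $S$.

**Step 4: continuity in the turning time.** For $\gamma(0)=0$, the initial state is relaxed and has laws $\mathcal L_{p(0)}$. This is Sect. 6.1 for (T), and is immediate for (U). Hence $\mathcal R(0)\le\rho_0/2$ in that case. By continuity, $\mathcal R(0)<\rho_0$ whenever $\gamma(0)\le\delta$ and $\delta$ is small.

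Lemma 5, applied inductively to Eq. (8), shows that $\mathcal R$ is continuous. Since it never equals $\rho_0$, it stays below $\rho_0$. The cycle agrees with the original schedule up to time $S$. Therefore $\rho(t)<\rho_0$ for all $t$ under the original schedule.

Every relaxed state obtained from $t_j\to\infty$ now has laws $\mathcal L_{p(\gamma_1)}$, by (11). Proposition 8 identifies these with the limit states. ∎

### 6.3 Unstable solutions: Theorem 2 and Corollary 4

Suppose that $\mathcal L_p$ is a limit state. By Proposition 8, there is a relaxed state in which $|h|$ and $\Xi$ have their RS laws. The function in Eq. (4) depends only on these two laws and on $(\beta,\tau)$, so it equals $\Psi_p$. Proposition 6 then gives (6). This proves Theorem 2. ∎

For the corollary, take $\alpha=0$. Then $r$ is determined by $(m,q)$ and does not enter their equations. On the convex set $m^2\le q\le\frac12$ we have $\kappa_V^2\le2$. Hence $\widehat m$, $\widehat q$, and their first derivatives in $(m,q)$ are $O(1/\beta)$, uniformly in $\tau$.

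For large $\beta$, Eq. (1) therefore defines a contraction of this set. Its fixed point has $q=O(1/\beta)$ and forms an isolated continuous branch. Equation (5) gives $\Lambda_p\le4/\beta$.

Dynamical stability is an open condition in $\tau$. It holds at $\tau=0$, where $\Psi\equiv1$. For large $\tau$, take $v=1/\tau<V$. By Eq. (3),
$$b(V)-b(v)\ge\beta^{-1}\Big[\frac\tau2-2-\frac{\tau^2}4e^{1-\tau/4}\Big],\qquad \Psi(v)\le e^{-[b(V)-b(v)]/2}<v .$$
Thus there is a first unstable value $\tau_d\in(0,\infty)$, and all large $\tau$ are unstable. Theorems 1 and 2 finish the proof. ∎

## 7. CONCLUSION

Along an isolated RS branch issuing from either start, slowly driven heat-bath MCMC reproduces the RS distribution until dynamical stability is first lost. Stability is lost either on the AT line of Ref. [4] or at an earlier contact of $\Psi$ with the diagonal. Both possibilities can be checked from the one-dimensional integrals in Eq. (4). We have not evaluated $\Psi$ at the parameter values simulated in Ref. [4].

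Theorem 2 concerns the distribution of the averaged spins and does not exclude a coincidence of bit error rates. We also leave open sudden jumps to distant stable solutions, branch points, mismatched solutions on the AT line that satisfy (6), and run times that grow with $N$.

## Appendix A: Finite-time dynamics

### A.1 Gradient bounds

Write $\partial G=(\partial_jG_i)_{ij}$. Let $\phi$ have bounded first and second derivatives, and let $\phi_a$ be its derivative in argument $a$. Taylor's formula gives
$$\partial\phi(G^1,\dots,G^k)=\sum_a\operatorname{diag}(\phi_a)\,\partial G^a+R,\qquad |R_{ij}|\le C\sum_a\min\big(|\partial_jG_i^a|,|\partial_jG^a_i|^2\big).\tag{A.1}$$
If the $\partial G^a$ have bounded operator norms, then $R$ has bounded absolute row and column sums. Hence every program has a Jacobian of bounded operator norm. Every statistic $F$ then satisfies $|\partial F|\le CN^{-1/2}$.

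The transition operators satisfy
$$\max_z|\partial P_{t,t'}F|\le e^{C(t'-t)}\max_z|\partial F| .\tag{A.2}$$
To prove this, let $\partial_tF=LF$, where $L$ may depend on time. Put $\varphi=\partial F$ and $B=\partial\tanh H$. The discrete product rule gives
$$\partial_t\varphi_j=L\varphi_j-\varphi_j+\sum_{i\ne j}B_{ij}(\varphi_i-2z_j\partial_i\varphi_j).$$
Also $L\varphi_j^2=2\varphi_jL\varphi_j+4\sum_ic_i(\partial_i\varphi_j)^2$. Completing the square in $\partial_i\varphi_j$, we obtain
$$(\partial_t-L)|\varphi|^2\le2\|B\||\varphi|^2+\sum_j\varphi_j^2\sum_iB_{ij}^2/c_i .$$

The field $H$ is affine in $z$, with a matrix $J$ of bounded norm. Hence $\|B\|\le C$ and
$$|B_{ij}|\le C|J_{ij}|\operatorname{sech}^2H_i\le4C|J_{ij}|c_i .$$
The right side of the differential inequality is thus at most $C|\varphi|^2$. The maximum principle proves (A.2).

### A.2 State evolution

We use the following theorem of Yang [20, Theorem 2.10 and Appendix F].

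Consider a program without averaging. Let it use finitely many independent matrices with independent $\mathcal N(0,1/K)$ entries. Let its inputs be independent of the matrices, with i.i.d. Gaussian or binary coordinates. Then empirical averages of polynomially bounded functions converge almost surely to expectations over limit variables, which we denote by the same letters as the vectors. In particular, $\langle v,v'\rangle$ equals $\mathrm Evv'$ on the message side and $\beta^{-1}\mathrm Evv'$ on the pixel side.

Coordinatewise maps act pointwise on the limit variables. The product of a matrix, or its transpose, with $v$ has the limit
$$\mathsf Z(v)+\mathsf Ov,\qquad \mathsf Ov=\sum_i\Big\langle\frac{\partial v}{\partial\mathsf Z(v_i')},1\Big\rangle v_i' .$$
Here the $v_i'$ are the vectors previously multiplied by that matrix in the opposite direction. The variables $\mathsf Z(v)$ are jointly Gaussian and centered, with $\mathrm E\,\mathsf Z(v)\mathsf Z(\tilde v)=\langle v,\tilde v\rangle$. They are independent of the inputs and of the families belonging to other matrices.

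Gaussian integration by parts gives, for $v$ and $v'$ on opposite sides,
$$\langle\mathsf Ov,v'\rangle=\langle v,\mathsf Z(v')\rangle .\tag{A.3}$$

For a single matrix with entries $\pm K^{-1/2}$, statistics converge in probability to the same limits. This is Han's universality theorem [21, Theorem 2.2], applied to the symmetric matrix
$$\mathbb A=\begin{pmatrix}0&A^\top\\A&0\end{pmatrix}.$$

Averaging operations can be replaced by their limiting constants. By exchangeability, our host can be coupled to an i.i.d. vector of mean $r_0$ with $o(N)$ disagreements. Neither replacement changes the limit of a statistic.

### A.3 Proof of Lemma 5

Fix the configurations up to time $t_{k-1}$. On $[t_{k-1},t_k]$, compare the dynamics with the chain whose fields are frozen on time steps of length $\epsilon$. Within a step, the frozen and current values of $\tanh H$ differ by at most $C\sqrt{\epsilon N}$ in expected norm. Duhamel's formula and (A.2) bound the error in any 1-Lipschitz function of the statistics by $C\sqrt\epsilon$. This bound is uniform in $N$ and in the fixed configurations.

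One step of the frozen chain is
$$z_i\mapsto\operatorname{sgn}\big(e^{-\epsilon}z_i+(1-e^{-\epsilon})\tanh H_i-\upsilon_i\big),$$
where the $\upsilon_i$ are independent and uniform on $[-1,1]$. Represent them as smooth functions of Gaussians. Smooth the sign on a scale $\eta$, and use
$$\mathbb E|\operatorname{sgn}(a-\upsilon)-\operatorname{sgn}_\eta(a'-\upsilon)|^2\le C(|a-a'|+\eta).$$
For a fixed number of steps, the error vanishes as $\eta\to0$. Thus $z(t_k)$ can be replaced by a program applied to $z(t_{k-1})$.

Repeat this for the earlier intervals, in reverse order, and for the start (U). The resulting statistics converge to constants by Sect. A.2. The approximation is arbitrarily accurate, so the original statistics also converge in probability to constants.

The same Duhamel bound gives continuity in the schedule. Continuity in time holds because each spin flips at rate at most one. ∎

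## Appendix B: Non-backtracking matrices

Let $D_0,D_1,\dots$ be diagonal matrices supported alternately on the two sides. Write $[D]=K^{-1}\operatorname{tr}D$. Let $W_0$ be the identity on the side of $D_0$, and define
$$W_1=\mathbb AD_0,\qquad W_{l+1}=\mathbb AD_lW_l-[D_l]D_{l-1}W_{l-1}.\tag{B.1}$$
We call $D_lW_l$ a *word* of length $l$.

**Lemma B.** *With probability tending to one, for each fixed $l\ge1$ and uniformly over all $D_i$ of bounded norm,*
$$\sum_{ij}(W_l)_{ij}^4=o(N),\qquad \|D_lW_l\|_F^2\le K\prod_{i=0}^l[D_i^2]+o(N).$$

*Proof.* First fix the $D_i$. Let $B_l$ be the path expansion of $\mathbb AD_{l-1}\cdots\mathbb AD_0$ restricted to non-backtracking paths. The nonzero entries of $\mathbb A$ have square $1/K$. Hence $B_l$ satisfies (B.1), apart from a term $K^{-1}D_{l-1}B'_{l-1}$ for $l\ge2$. Here $B'_{l-1}$ has $D_{l-2}$ replaced by $D_{l-2}D_l$. Induction gives $\|B_l-W_l\|\le C/K$ when $\|A\|\le C$.

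A pair of paths contributes to the second moment of $(B_l)_{ij}$ only if every edge occurs an even number of times. Its union is connected and has at most $l$ edges. If it has $l+1$ vertices, it is a tree, and both paths are the same self-avoiding path. All other patterns have at most $l$ vertices.

It follows that each entry of $B_l$ has second moment $O(1/K)$, and that $\|D_lB_l\|_F^2$ has mean at most $K\prod_i[D_i^2]+C$. Bonami's inequality bounds the fourth moment of a degree-$l$ polynomial in signs by $9^l$ times its squared second moment. Thus $\sum_{ij}(B_l)_{ij}^4$ has bounded mean.

By Markov's inequality, a set of matrices of probability at least $N^{-1/4}$ satisfies $\|A\|\le C$ and both asserted bounds, with errors $O(N^{3/4})$. McDiarmid's inequality puts $A$ within Hamming distance $N^{3/2}\ln N$ of this set, except with probability $e^{-cN\ln^2N}$.

This bound survives a union over a $1/N$-net of the $D_i$, which has $e^{O(N\ln N)}$ points. Changing that many entries changes $A$, and hence $W_l$, by $O(\sqrt N\ln N)$ in squared Frobenius norm. The entries of $W_l$ are bounded, so both estimates transfer. A diagonal argument covers all fixed $l$ on one event. ∎

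## Appendix C: Proof of Proposition 6

Choose $N=N_j$ large, and shift $t_j$ by a vanishing amount, so that $\mathcal I_N(t_j)\to0$. We can arrange that the statistics of the descent converge in probability to their values in the relaxed state. We use the limiting coefficients in Eq. (8), which changes each vector by $o(\sqrt N)$. Everything below also holds along subsequences.

### C.1 Integration by parts

Let $F_i$ be functions of $(A,y,z)$ with $\mathbb E\sum_ic_i[F_i^2+(\partial_iF_i)^2]=O(N)$. Then
$$\mathbb E\sum_i(z_i-\tanh H_i)F_i=2\,\mathbb E\sum_ic_i\,\partial_iF_i+O\big(N\sqrt{\mathcal I_N}\big).\tag{C.1}$$
To see this, write $F_i=\bar F_i+z_i\partial_iF_i$, where $\bar F_i$ does not depend on $z_i$. Use $z_i-\tanh H_i=2z_ic_i$. The contribution of $\bar F_i$ is a sum over edges of the differences $a_i(z)-a_i(z^{(i)})$. It is bounded by Cauchy–Schwarz and
$$(a-a')^2\le\tfrac12(a+a')(a-a')\ln(a/a').$$

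### C.2 Test fields

A *field* is a sequence of vectors $G(A,y,z)$ on one side, with $|G|\le C\sqrt N$. A matrix $R$ is *negligible* if
$$\|R\|_c^2:=K^{-1}\mathbb E\sum_{ij}c_jR_{ij}^2\to0 .$$
The *degree* of a word is its length, plus one if $D_0$ is on the pixel side.

Let $\mathcal V_d$ consist of the fields whose Jacobian is, up to a negligible matrix, a finite sum of words of positive length and degree at least $d$. These are message fields for even $d$ and pixel fields for odd $d$. The diagonal matrices must be bounded, but may depend arbitrarily on $(A,y,z)$.

By Lemma B, the remainder in (A.1) is negligible for such fields. Hence $\mathcal V_d$ is closed under smooth coordinatewise maps, and the ordinary chain rule applies. Lemma B and (C.1) also give
$$x^0-x^1\perp\mathcal V_2,\qquad g-\tanh(\alpha r-\tau\omega^0)\perp\mathcal V_1 .\tag{C.2}$$
Here $F\perp\mathcal V_d$ means that $\mathbb E\,F\cdot G=o(N)$ for every $G\in\mathcal V_d$.

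Take $D_0=I$ on the message side, $D_1=-\tau I$, and
$$D_{2l}=\operatorname{diag}\operatorname{sech}^2h^l,\qquad D_{2l+1}=\operatorname{diag}U'_{V_l}(\omega^l)\qquad(l\ge1).$$
Build $W_k$ from $D_0,D_1,\dots$, and $W'_k$ from $D_1,D_2,\dots$. Compare (8) with (B.1). Up to negligible matrices,
$$\partial\omega^0=W_1,\qquad \partial h^l=W_{2l}+W'_{2l-1},\qquad \partial\omega^l=W_{2l+1}+W'_{2l}.\tag{C.3}$$
Thus $h^l\in\mathcal V_{2l}$ and $\omega^l\in\mathcal V_{2l+1}$.

Let $\phi$ be bounded with bounded derivatives. Let $\phi'$ be its derivative in the first argument, and put $[\phi']=K^{-1}\sum_i\phi_i'$. For a finite list of fields $G$,
$$G\subset\mathcal V_{2l+1}\ \Longrightarrow\ A^\top\phi(\omega^{l-1},G)-[\phi']\,x^{l-1}\in\mathcal V_{2l},\tag{C.4}$$
$$G\subset\mathcal V_{2l+2}\ \Longrightarrow\ A\,\phi(h^l,G)-[\phi']\,u^{l-1}\in\mathcal V_{2l+1}.\tag{C.5}$$

Indeed, by (B.1), multiplication by $\mathbb A$ splits a word into one of higher degree and one of lower degree. The subtraction cancels the lower part that comes from the first argument. The derivative of the scalar $[\phi']$ contributes a negligible matrix, since $\mathbb E\sum_jc_j(\partial_j[\phi'])^2=o(1)$.

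For $l=1$, the function in (C.4) may also depend on $g$. This adds a bounded diagonal matrix on the pixel side, which $A^\top$ turns into a word of degree two.

### C.3 Induction

We prove, for $l\ge1$,
$$(\mathrm M_l):\ x^{l-1}-x^l\perp\mathcal V_{2l},\qquad (\mathrm P_l):\ u^{l-1}-u^l,\ g^{l-1}-g^l\perp\mathcal V_{2l+1}.$$
Statement $(\mathrm M_1)$ is part of (C.2). Assume $(\mathrm M_l)$ and all earlier statements. Put $\Delta=V_l-V_{l-1}$. Testing $(\mathrm M_l)$ against $x^l$ gives $\|x^{l-1}-x^l\|^2=\Delta$.

*Uniform integrability.* Let $v=A(x^{l-1}-x^l)$, and let $\psi$ be soft thresholding at any level $R_j\to\infty$. Only $o(N)$ rows of $\partial\psi(v)$ are nonzero, and each has bounded norm. Hence $A^\top\psi(v)\in\mathcal V_{2l}$, and $\mathbb E\,v\cdot\psi(v)=o(N)$.

The squared coordinates of $v$ are therefore uniformly integrable. The same holds for $u^l-u^{l-1}$, by induction from
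$$u^l-u^{l-1}=\kappa_{V_l}^2\big[v+V_{l-1}(u^{l-1}-u^{l-2})+g^{l-1}-g^l\big].$$
The term containing $V_{l-1}$ is absent for $l=1$.

*Pixel step.* Take a finite list $G\subset\mathcal V_{2l+1}$ containing $\omega^l$, and pass to a weak limit of the averaged empirical laws. Test $(\mathrm M_l)$ against (C.4). We have
$$v=\omega^{l-1}-\omega^l+V_{l-1}u^{l-2}-V_lu^{l-1},$$
and $(\mathrm P_{l-1})$ lets us replace $u^{l-2}$ by $u^{l-1}$. We obtain
$$\mathrm E\big[(\omega^{l-1}-\omega^l-\Delta u^{l-1})\,\phi\big]=\Delta\,\mathrm E\phi' .$$

This is a first-order linear differential equation, in the sense of distributions, for the law of $\omega^{l-1}$ given $G$. If $\Delta=0$, it gives $\omega^{l-1}=\omega^l$. Otherwise, its only probability solution has density proportional to
$$\sum_{\chi=\pm1}\exp\Big[\alpha r\chi-\frac{\kappa_{V_{l-1}}^2}2(\omega+\chi)^2-\frac{(\omega-\omega^l)^2}{2\Delta}\Big].$$
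For $l=1$, we first condition on $g$ as well. The second relation in (C.2) then fixes the weights of the two terms, and $\chi=g$.

Completing the square shows that $\chi$ has conditional mean $g^l$ given $G$, and that
$$\omega^{l-1}+\chi=a(\omega^l+\chi)+\sqrt{a\Delta}\,\zeta,\qquad a=\frac{1+\tau V_{l-1}}{1+\tau V_l}.\tag{C.6}$$
For $l\ge2$, the pair $(g^{l-1},u^{l-1})$ is the conditional mean of $\big(\chi,-\kappa^2_{V_{l-1}}(\omega^{l-1}+\chi)\big)$ given $(\omega^{l-1},G)$. For $l=1$, the two pairs are equal. Taking means and variances in (C.6) gives
$$\mathrm E[g^{l-1}|G]=g^l,\qquad \mathrm E[u^{l-1}|G]=u^l,\qquad \mathrm E(u^{l-1}-u^l)^2=\beta(b_l-b_{l-1}).$$
With uniform integrability, this proves $(\mathrm P_l)$ and Eq. (9).

*Message step.* Put $\widehat\Delta=b_l-b_{l-1}$. Take $G\subset\mathcal V_{2l+2}$ containing $h^{l+1}$. Test $(\mathrm P_l)$ against (C.5), and use $(\mathrm M_l)$ to replace $x^{l-1}$ by $x^l$. This gives
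$$\mathrm E\big[(h^l-h^{l+1}-\widehat\Delta\tanh h^l)\,\phi\big]=\widehat\Delta\,\mathrm E\phi' .$$
Given $G$, the density of $h^l$ is therefore proportional to $\cosh(h)\,e^{-(h-h^{l+1})^2/2\widehat\Delta}$, with $h^l=h^{l+1}$ if $\widehat\Delta=0$. This is the law of $(h^{l+1})_{\widehat\Delta}$ from Sect. 3. Hence $\mathrm E[x^l|G]=x^{l+1}$, which proves $(\mathrm M_{l+1})$.

### C.4 The limit

The sequences $V_l$ and $b_l$ are bounded and nondecreasing. For $l\ge2$, Eq. (C.6) says that $\Xi^{l-1}$ arises from $\Xi^l$ by the channel of strength $\kappa_{V_{l-1}}^2-\kappa_{V_l}^2$.

The channel strengths on both sides are summable, so $h^l$ and $\Xi^l$ converge in $L^2$. Composing the channels gives
$$b_l=b(V_l)\quad(l\ge1),\qquad V_{l+1}=M_h\big(b(V)-b_l\big)\quad(l\ge0).$$
Together with $b_0\le b(0)$ and Eq. (5), this proves Eq. (10). Testing $(\mathrm P_l)$ against a constant gives $r=\mathrm E\tanh\Xi$.

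Finally, suppose that $\Psi(v)\le v$ for some $v<V$. Monotonicity would give $V_l\le v$ for all $l$, contradicting $V_l\uparrow V$. ∎

## Appendix D: Proof of Proposition 7

**Lemma D.** *Let $h$ and $\omega$ be outputs of a program as in Lemma 5. Put $x=\tanh h$ and $u=U_V(\omega)$. Suppose that the parameters $\alpha,\tau,r,V,b$ and $\|u\|$ are bounded, and that*
$$\|h-A^\top u+bx\|,\quad \|\omega-Ax+y+Vu\|,\quad |V-\mathrm E\operatorname{sech}^2h|,\quad |b-\beta^{-1}\mathrm EU_V'(\omega)|$$
*are all at most $\epsilon$. Put $\lambda=\mathrm E\operatorname{sech}^4h$ and $\widehat\lambda=\beta^{-1}\mathrm EU_V'(\omega)^2$, and suppose that $\lambda\widehat\lambda\le1-c$. Then, for $\epsilon\le\epsilon_0$, the variables*
$$w=h+bs-\mathsf Z(u),\qquad \widehat w=\omega+f+n-\mathsf Z(x-s)$$
*have norm at most $C\sqrt\epsilon$. The constants $\epsilon_0$ and $C$ do not depend on the program.*

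*Proof.* By Sect. A.2, we may take $A$ Gaussian. The variables $w$ and $\widehat w$ are themselves limits of program vectors. They satisfy
$$w=\mathsf Ou-b(x-s)+O(\epsilon),\qquad \widehat w=\mathsf Ox-Vu+O(\epsilon).\tag{D.1}$$

*Three copies.* Run the program with the matrices $\sqrt{1-\theta}\,A_0+\sqrt\theta\,A_a$, $a=1,2,3$, where $A_0,\dots,A_3$ are independent. Mix the auxiliary Gaussian inputs in the same way, and keep $s,f,n$ common.

Let $v_a$ be the copies of $v$. Put $\delta v=v_1-v_2$ and $d=\|\delta h\|+\|\delta\omega\|$. Inductively, copy $a$ is the original function of its inputs and of the Gaussians $\sqrt{1-\theta}\,\mathsf Z_0(v_a)+\sqrt\theta\,\mathsf Z_a(v_a)$. In particular,
$$\mathsf O_0v_a=\sqrt{1-\theta}\,(\mathsf Ov)_a .$$

Exchangeability gives $\langle\delta v,v_3'\rangle=0$. Thus all Gaussians of the form $\mathsf Z_0(\delta v)$ or $\delta\mathsf Z(v)$ are jointly independent of copy 3.

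Write $\delta x=\bar D\,\delta h$, where $\bar D$ is a secant slope. It is within $Cd$ of $\operatorname{sech}^2h_3$ in $L^2$. For two such Gaussians $\xi,\xi'$, Cauchy–Schwarz and Gaussian fourth moments give
$$\|\bar D\xi\|^2\le(\lambda+Cd)\,\mathrm E\xi^2,\qquad |\langle\bar D\xi,\xi'\rangle-V\,\mathrm E\xi\xi'|\le C(\epsilon+d)\|\xi\|\|\xi'\| .\tag{D.2}$$
The same estimates hold on the pixel side, with $\widehat\lambda$ and $b$ in place of $\lambda$ and $V$.

*Contraction.* Assume that $d$ is below a small constant. Take $\xi=\mathsf Z_0(\delta\widehat w)$. By (A.3),
$$\langle\mathsf O_0\delta x,\delta\widehat w\rangle=\langle\bar D\,\delta\mathsf Z(u),\xi\rangle+\langle\delta w,\bar D\xi\rangle .$$
Here
$$\mathrm E[\delta\mathsf Z(u)\,\xi]=\sqrt{1-\theta}\,\langle\delta u,\delta\widehat w\rangle,\qquad \mathrm E[\delta\mathsf Z(u)]^2=(1-\theta)\|\delta u\|^2+2\theta\|u\|^2 .$$
Take differences in (D.1), and test the second equation against $\delta\widehat w$. By (D.2), the terms $V\langle\delta u,\delta\widehat w\rangle$ cancel. The first equation is treated in the same way. We obtain
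$$\|\delta\widehat w\|\le\sqrt{\lambda+Cd}\,\|\delta w\|+C(\epsilon+\theta+d^2),\qquad \|\delta w\|\le\sqrt{\widehat\lambda+Cd}\,\|\delta\widehat w\|+C(\epsilon+\theta+d^2).$$
Since $\lambda\widehat\lambda\le1-c$,
$$\|\delta w\|+\|\delta\widehat w\|\le C(\epsilon+\theta+d^2).\tag{D.3}$$

Equation (D.2) also gives
$$\|\delta x\|\le\sqrt{\lambda+Cd}\,\|\delta u\|+C(\sqrt\theta+\|\delta w\|),\qquad \|\delta u\|\le\sqrt{\widehat\lambda+Cd}\,\|\delta x\|+C(\sqrt\theta+\|\delta\widehat w\|).$$
Hence $d\le C(\sqrt\theta+\epsilon+d^2)$.

For the fixed program, $d$ is continuous in $\theta$ and vanishes at $\theta=0$. Therefore $d\le C\sqrt\epsilon$ for all $\theta\le\epsilon$. At $\theta=\epsilon$, the right side of (D.3) is $O(\epsilon)$.

*Removing the remainder.* At finite $N$, condition on $s,f,n$ and expand $w$ in Hermite polynomials of all the other variables. Degree $k\ge1$ enters $\mathbb E|\delta w|^2$ with the factor $1-(1-\theta)^k\ge\theta$. Expectations converge, because programs grow polynomially in the norms of their matrices and inputs. Thus $\|\delta w\|^2\le C\epsilon$ at $\theta=1$, and likewise for $\widehat w$.

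At $\theta=1$, the copies are conditionally independent given $s$, or given $(f,n)$ on the pixel side. So $h$ is within $C\sqrt\epsilon$ of $\mathsf Z(u)$ plus a function of $s$. By (A.3) and Gaussian integration by parts,
$$\langle\mathsf Ox,\widehat w\rangle=V\langle u,\widehat w\rangle+O(\sqrt\epsilon)\|\widehat w\| .$$
Now (D.1) gives $\|\widehat w\|\le C\sqrt\epsilon$. Exchanging the two sides gives the bound on $w$. ∎

To prove Proposition 7, take $(h,\omega,V,b)=(h^l,\omega^l,V_l,b_l)$. The two vector residuals are
$$A^\top(u^{l-1}-u^l)+b_lx^l-b_{l-1}x^{l-1}\qquad\text{and}\qquad V_l(u^l-u^{l-1}).$$
By Eq. (9), they vanish as $l\to\infty$. Also $\|u^l\|\le\|u^0\|\le C$ and $\lambda\widehat\lambda\to\Psi'(V)<1$.

For large $l$, and then large $j$, Lemma 5 supplies programs satisfying Lemma D with arbitrarily small $\epsilon$. The constants of Lemma D are uniform, so its conclusion passes to the relaxed state, including second moments. As $l\to\infty$, we obtain
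$$sh\sim\mathcal N\big(-b(V),\lim_l\|u^l\|^2\big),\qquad \omega=-f-n+\sqrt{1-2m+q}\,\zeta ,$$
with $\lim_l\|u^l\|^2=\beta^{-1}\mathrm EU_V(\omega)^2$. Together with $r=\mathrm E\tanh\Xi$, these are Eqs. (1).

It remains to identify $e$. Its first component is $r^2/2$. With $a=(1+\tau V)^{-1}$, its second component is
$$-\tfrac12\big[aV+a^2\,\mathrm E(\omega^2+2\omega\tanh\Xi+1)\big].$$
For $\tau>0$, this follows from $\|u^0\|^2=\widehat q+b(V)-b_0$, a consequence of Eq. (9). For $\tau=0$, it follows from (C.6) with $l=1$, since the squares of $Ax^0$ and $y$ are then uniformly integrable. The expression is continuous in $(\vartheta,p)$. ∎

## Appendix E: Proof of Proposition 8

Along a subsequence of $N$, the measures $\mathcal I_N(t)\,dt$ converge vaguely to a finite measure. Hence $\mathcal D(t_j)\to0$. We may choose $N_j$ as in Appendix C so that, in addition, $\int_{t_j}^{t_j+T}\mathcal I_{N_j}\to0$ for every $T$.

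Let $P_t$ be the semigroup at the final parameters. Inner products below run over both sides and denote limits of expectations at time $t_j$, along a further subsequence. Put $\mathsf q_l=\|z^l\|^2$, which decreases to a limit $\mathsf q$. Proposition 6 gives
$$\langle z^l,z\rangle=\mathsf q_l,\qquad \|z^l-z^k\|^2=|\mathsf q_l-\mathsf q_k| .$$

For fields whose Jacobians have bounded operator norms, apply (C.1) with $F_i=G\cdot\partial_iG'$. This gives
$$\mathbb E\,G\cdot LG'=-2\,\mathbb E\sum_ic_i\,\partial_iG\cdot\partial_iG'+o(N).\tag{E.1}$$
By (A.2), $\|\partial P_tz\|\le e^{Ct}$, so (E.1) applies to $P_tz$.

*The limit of the descent does not move.* By (C.3) and Lemma B,
$$\limsup_j\|\partial z^l\|_c^2\le C\prod_{k=1}^{l-1}\Psi'(V_k).$$
This product tends to zero if $\Psi'(V)<1$.

Otherwise $\Psi'(V)=1$ by Proposition 6, and $\tau>0$. Then $b_0<b(0)$ and $b$ is strictly increasing, so every $V_k$ is less than $V$. The increments $\Delta_k=V_{k+1}-V_k$ are positive and summable, and
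$$\Delta_{k+1}/\Delta_k=\Psi'(V_k)+O(\Delta_k).$$
The product is thus $O(\Delta_l)$, and again tends to zero.

By (E.1), $\lim_l\langle z^l,P_tz\rangle$ does not depend on $t$. Hence, for every $t$,
$$|\langle z^l,P_tz\rangle-\mathsf q|\le C\sqrt{\mathsf q_l-\mathsf q}.\tag{E.2}$$

*The remainder averages to zero.* Let $G_T=T^{-1}\int_0^TP_tz\,dt$. Since $LG_T=(P_Tz-z)/T$, Eq. (E.1) gives
$$\limsup_j\|\partial G_T\|_c^2\le C/T .$$
Given any $T_k\to\infty$, choose $j_k$ sufficiently large. The resulting fields have negligible Jacobians, so their components belong to every $\mathcal V_d$ of the appropriate parity. Statements $(\mathrm M_l)$ and $(\mathrm P_l)$ now give $\langle z-z^l,G_T\rangle\to0$ as $T\to\infty$.

Together with (E.2), this shows that $\mathcal C(t)=\langle z,P_tz\rangle$ has Cesàro limit $\mathsf q$.

*Conclusion.* Apply (C.1) with $F_i=\partial_i(z\cdot P_tz)$. It shows that the normalized correlation at lag $t$ changes with its starting time at a rate at most $Ce^{Ct}\sqrt{\mathcal I_N}$. Its limit is therefore $\mathcal C(t)$ throughout the window. Thus
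$$\lim_j\|\bar z_{t_j,T}\|^2=\frac2{T^2}\int_0^T(T-t)\,\mathcal C(t)\,dt\longrightarrow\mathsf q\qquad(T\to\infty).$$
Expanding the square and using (E.2), we obtain
$$\limsup_T\limsup_j\|\bar z_{t_j,T}-z^l(t_j)\|^2\le C\sqrt{\mathsf q_l-\mathsf q},$$
which vanishes as $l\to\infty$.

If the schedule is constant and $\mathcal I_N\equiv0$, take $t_j=0$. The norm of a window average is then independent of its starting time, and (E.2) is uniform in $t$. This proves the last assertion. ∎
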